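\documentclass[draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{deft}{Definition}
\newtheorem{example}{Example}
\newtheorem*{Rem}{Remark}
\newcommand{\Z}{\mathbb{Z}}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{Equally Spaced Moduli for the Layered Robust Chinese Remainder Theorem: Universality and Asymptotically Optimal Layers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider the Robust Chinese Remainder Theorem with moduli $m\Gamma_1<\dots<m\Gamma_L$, where the $\Gamma_i$ are pairwise coprime. Remainder errors below $m\sigma/4$ can be tolerated on a fraction of the full range that shrinks with the integer $\sigma$. Yan, Gan, Liu and Hu designed these \emph{robust layers} for $L=2$ and left $L>2$ open. We treat every $L$ and all layers up to any prescribed depth $\sigma\le R$.

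First, equally spaced $\Gamma_i$ reproduce, to any accuracy, every limiting profile of range fractions that pairwise coprime moduli can have. They do so for every target range, with $\Gamma_L$ exceeding its single-layer optimum by at most an additive constant. This constant is large and depends on $L$, $R$ and the accuracy, but not on the target range.

Second, one explicit design attains the fraction $\lceil\sigma/2\rceil^{-L}(4RL)^{-35L^{6/7}}$ for all $\sigma\le R$ at once. If $L\to\infty$ and $\ln R=o(L^{1/7})$, each of these layers is optimal up to a factor $e^{o(L)}$. In the same regime, for even $\sigma$ and a large target range, the layer is $2^{L-o(L)}$ times longer than the range of the best single-layer coprime design with the same tolerance and modulus bound.

For fixed $L$, we also give a design that is optimal up to a constant factor at any depth. If a factor $\ln^2\sigma$ in range is conceded, an additive cost of order $R$ suffices for most target ranges, and this order is necessary.
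\end{abstract}

\section{Introduction}
The Chinese Remainder Theorem (CRT) recovers a large number from a few small remainders, but a slight error in one remainder can ruin the result. The Robust CRT (RCRT) of Wang and Xia~\cite{WX} removes this weakness by giving the moduli a common factor $m$. Errors below $m/4$ in all remainders are then harmless. A given set of moduli may withstand larger errors when the input is known to be smaller~\cite{XXH,XHYX}. The resulting staircase of tolerances and ranges is a \emph{layered} RCRT system.

Yan, Gan, Liu and Hu~\cite{YGLH} asked how to choose the moduli under a bound on their size and a requirement on the full range. They maximized $m$ for two, three and four moduli. For two moduli, they also showed that a Fibonacci-type choice adds robust layers while increasing the largest coprime factor by an amount bounded independently of the required range. Layered design for more moduli was left open. Their method rests on the Euclidean remainder chain, which describes the staircase only for two moduli.

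The question behind that work is whether a designer must choose between the full range and the robust layers, or between one robust layer and another. We show that, asymptotically, neither choice is necessary. Let layer $\sigma$ be the one with tolerance $m\sigma/4$, and consider $2\le\sigma\le R$. The contributions are as follows.

\begin{itemize}
\item \textbf{Universality of Equal Spacing:} For every number $L$ of moduli, we determine all limiting staircases of pairwise coprime systems. Each is realized to any accuracy by an arithmetic progression, at an additive cost bounded independently of the required range (Theorem~\ref{thm:univ} and Corollary~\ref{cor:transfer}).

\item \textbf{Simultaneously Optimal Layers:} Layer $\sigma$ can never cover more than a fraction $3\lceil\sigma/2\rceil^{-(L-1)}$ of the full range. Our main result, Theorem~\ref{thm:main}, meets all these bounds with one design up to $e^{o(L)}$, provided that $L\to\infty$ and $\ln R=o(L^{1/7})$. Given the layer, decoding takes time polynomial in $L$, $R$ and the bit length of the moduli.

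\item \textbf{A Fixed Number of Moduli:} A golden-ratio-type design meets the bounds up to a factor depending only on $L$, for every $R$ (Theorem~\ref{thm:fib}). If a logarithmic loss in range is allowed, the additive cost is $\Theta(R)$ for most required ranges (Theorem~\ref{thm:cost}).
\end{itemize}

These results describe fundamental limits. The explicit constants are far too large for direct implementation, and nothing is claimed about layers beyond the prescribed depth $R$.

Section~\ref{sec:review} fixes the model and reviews earlier work. Section~\ref{sec:univ} reduces moduli selection to the choice of a point on a torus, and Section~\ref{sec:design} chooses that point. Section~\ref{sec:analysis} analyzes optimality, decoding and cost, and Section~\ref{sec:concl} concludes. The longer proofs are in the appendices.

\textbf{Notations:} For real $t$, $\|t\|$ is the distance to the nearest integer and $\{t\}$ is the fractional part. For vectors, $\dist(\alpha,\beta)=\sum_i\|\alpha_i-\beta_i\|$ and $\osc(d)=\max_i d_i-\min_i d_i$. The all-ones vector is $\mathbf 1$. Throughout, $L\ge2$ and $R\ge2$ are integers.

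\section{Literature Review}\label{sec:review}
Let $m_i=m\Gamma_i$, where $m>0$ and $\Gamma_1<\dots<\Gamma_L$ are pairwise coprime positive integers. Put $\Pi=\prod_i\Gamma_i$. A real input $x\ge0$ has folding integers $n_i=\lfloor x/m_i\rfloor$, and one observes
\[
\tilde r_i=x-n_im_i+e_i,\qquad 1\le i\le L.
\]

\begin{deft}[Dynamic Range]
The \emph{range at tolerance $\tau$} is the largest $P$ such that the observations determine all folding integers whenever $x\in[0,P)$ and $|e_i|<\tau$ for all $i$. The same definition applies to arbitrary real moduli.
\end{deft}

\subsection{Single-Layer and Layered RCRT Systems}
At tolerance $m/4$ the range is $m\Pi$~\cite{WX}. This is the \emph{full CRT layer}. Xiao, Xia and Huo~\cite{XXH} found the whole staircase for two moduli, and applied it to larger systems split into two groups. For general integer moduli the staircase was characterized in~\cite{XHYX}, and Guo and Xia~\cite{GX} extended this to unequal error bounds. We use the following form and include the short proof for real inputs.

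\begin{proposition}[Layer Ranges, after~\cite{XHYX}]\label{prop:range}
For an integer $1\le\sigma\le\Gamma_1$, the range at tolerance $m\sigma/4$ is $mN_\sigma$, where
\[
N_\sigma=\min\{X\in\Z:\ X\ge\Gamma_1,\ X\bmod\Gamma_i<\sigma\text{ for all }i\}.
\]
\end{proposition}

\begin{IEEEproof}
Take $m=1$. Suppose that $x<x'$ have different folding vectors and can produce the same observation. The integers $k_i=n_i'-n_i\ge0$ are not all zero, and $|x'-x-k_i\Gamma_i|<\sigma/2$. Hence $X=\max_ik_i\Gamma_i$ satisfies $\Gamma_1\le X\le x'$ and $0\le X-k_i\Gamma_i<\sigma$ for all $i$. Thus $x'\ge N_\sigma$. Conversely, the inputs $(\sigma-1)/2$ and $N_\sigma$ have different folding vectors, and their remainders differ by less than $\sigma/2$ in every channel.
\end{IEEEproof}

We call $(N_\sigma/\Pi)_{2\le\sigma\le R}$ the \emph{staircase of depth $R$}.

\subsection{Moduli Selection}
The constraints in~\cite{YGLH} are $m_L\le m_{\max}$ and $m\Pi\ge N_{\rm th}$. With $m=m_{\max}/\Gamma_L$ and $\rho=N_{\rm th}/m_{\max}>1$, the problem is to minimize $\Gamma_L$ over pairwise coprime tuples with $\prod_{i<L}\Gamma_i\ge\rho$. We call such tuples \emph{feasible}, and define their \emph{excess} as
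\[
E=\Gamma_L-\rho^{1/(L-1)}.
\]
Every feasible tuple has positive excess. A tuple with excess $E$ is therefore within $E$ of the optimal $\Gamma_L$. If $E$ stays bounded as $\rho\to\infty$, its full-layer tolerance is a fraction $1-o(1)$ of the best possible.

For $L>2$, the characterizations in~\cite{XHYX,GX} evaluate given moduli. The work~\cite{XHYX} also treats random selection for one tolerance, and decodes with a table of size exponential in $L$. We know of no earlier design for $L>2$ that controls several layers at bounded excess.

\section{Moduli Selection by Equal Spacing}\label{sec:univ}
Let $f_i$ be the inverse of $\Pi/\Gamma_i$ modulo $\Gamma_i$. We call $\alpha(\Gamma)=(f_i/\Gamma_i)_{i=1}^L$, taken modulo $\Z^L$, the \emph{CRT vector}. The CRT formula says that
\begin{equation}\label{eq:crt}
X\equiv d_i\pmod{\Gamma_i}\ \text{ for all }i
\quad\Longrightarrow\quad
X/\Pi\equiv\alpha(\Gamma)\cdot d\pmod 1 .
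\end{equation}
In particular $\alpha(\Gamma)\cdot\mathbf 1\equiv1/\Pi$. For any $\alpha\in\mathbb R^L$ and $\sigma\ge2$, define
\[
S_\alpha(\sigma)=\min\{\|\alpha\cdot d\|:\ d\in\{0,\dots,\sigma-1\}^L\text{ nonconstant}\}.
\]
Clearly $|S_\alpha(\sigma)-S_\beta(\sigma)|\le(\sigma-1)\dist(\alpha,\beta)$. Call $\alpha$ \emph{balanced} if $\alpha\cdot\mathbf 1\in\Z$. For balanced $\alpha$, the minimum may equally be taken over
\[
\mathcal D_\sigma=\{d\in\Z^L:\ d_L=0,\ 0<\osc(d)<\sigma\}.
\]

\begin{lemma}[Properties of the CRT Vector]\label{lem:vec}
Let $\alpha=\alpha(\Gamma)$.
\begin{enumerate}
\item[(i)] For $2\le\sigma\le\Gamma_1$, we have $S_\alpha(\sigma)\le N_\sigma/\Pi\le S_\alpha(\sigma)+\sigma/\Pi$.
\item[(ii)] Let $D_i=\prod_{j\ne i}(\Gamma_j-\Gamma_i)$ and $u_i\Gamma_i\equiv1\pmod{D_i}$. Then
\[
\alpha_i\equiv-\frac{u_i}{D_i}+\frac1{D_i\Gamma_i}\pmod1 .
\]
\end{enumerate}
\end{lemma}

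\begin{IEEEproof}
(i) For $d\in\{0,\dots,\sigma-1\}^L$, let $X(d)\in[0,\Pi)$ have remainders $d$. Then $X(d)\ge\Gamma_1$ exactly when $d$ is nonconstant, so $N_\sigma$ is the least $X(d)$ with $d$ nonconstant. By~\eqref{eq:crt}, $\Pi\|\alpha\cdot d\|=\min\{X(d),\Pi-X(d)\}$. This gives the lower bound. The upper bound follows from $X((\sigma-1)\mathbf 1-d)\le\sigma-1+\Pi-X(d)$.

(ii) Since $\Pi/\Gamma_i\equiv D_i\pmod{\Gamma_i}$, we may take $f_i=(1-u_i\Gamma_i)/D_i$.
\end{IEEEproof}

Part (ii) is the classical reciprocity law for modular inverses. Once the differences of the moduli are fixed, it shows that the staircase is governed by one residue class of $\Gamma_1$. The next theorem says that this single parameter can steer all $L-1$ degrees of freedom.

\begin{theorem}[Universality of Equal Spacing]\label{thm:univ}
Let $\alpha^*\in\mathbb R^L$ be balanced, let $g$ be a positive multiple of $L!$, and put $W=(L-1)!\,g^{2L-2}$. There is a residue $b_0$ modulo $W$, given by the recursion~\eqref{eq:rec}, such that for every positive $b\equiv b_0\pmod W$ the integers
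\[
\Gamma_i=b+(i-1)g^2,\qquad 1\le i\le L,
\]
are pairwise coprime and $\dist(\alpha(\Gamma),\alpha^*)\le(2L)^L/g$.
\end{theorem}

The proof is in Appendix~A. The statement is similar in spirit to the theorem of Sloane, Vaishampayan and Costa~\cite{SVC} that projections of the cubic lattice approximate every lattice up to similarity. Their construction does not address pairwise coprimality or bounded excess.

\begin{corollary}[All Staircases at Bounded Excess]\label{cor:transfer}
Let $\alpha^*$ be balanced and $0<\varepsilon\le1$. For every $\rho>1$ there is a feasible, equally spaced tuple with $\Gamma_1\ge R$,
\begin{equation}\label{eq:transfer}
E\le\bigl(2(2L)^LR/\varepsilon\bigr)^{2L}
\qquad\text{and}\qquad
(R-1)\dist(\alpha(\Gamma),\alpha^*)+R/\Pi\le\varepsilon .
\end{equation}
In particular $|N_\sigma/\Pi-S_{\alpha^*}(\sigma)|\le\varepsilon$ for $2\le\sigma\le R$.

Conversely, every limit of depth-$R$ staircases of pairwise coprime $L$-tuples with $\Gamma_1\to\infty$ equals $(S_{\alpha^*}(\sigma))_{2\le\sigma\le R}$ for some balanced $\alpha^*$.
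\end{corollary}

\begin{IEEEproof}
Let $g$ be the least multiple of $L!$ with $g\ge(2L)^LR/\varepsilon$, so that $g\le2(2L)^LR/\varepsilon$. Let $b$ be the least integer with $b\equiv b_0\pmod W$ and $b\ge\max\{g,\rho^{1/(L-1)}\}$. The tuple is feasible, and
\[
E\le g+W+(L-1)g^2\le3W\le g^{2L}.
\]
Since $R/\Pi\le R/g^2\le1/g$, the second inequality in~\eqref{eq:transfer} holds as well. Lemma~\ref{lem:vec}(i) then gives the staircase.

For the converse, pass to a subsequence along which $\alpha(\Gamma)$ converges modulo $\Z^L$. The limit is balanced because $1/\Pi\to0$, and Lemma~\ref{lem:vec}(i) applies again.
\end{IEEEproof}

\begin{example}
Small spacings can already be effective. For $L=3$ and $\rho=10^4$, the optimal single-layer triple in~\cite{YGLH} is $(101,102,103)$. It has $N_2=10\,404$, about $1\%$ of its full range. The triple $(113,118,123)$ has CRT vector $(52/113,\,33/118,\,32/123)$ and $N_2=426\,688$, about $26\%$ of its full range. By Lemma~\ref{lem:vec}(ii), the triples $(b,b+5,b+10)$ with $b\equiv13\pmod{50}$ have CRT vectors tending to $(23,14,13)/50$. Thus $N_2/\Pi\to0.26$ along this family, which contains a feasible triple with $E<60$ for every $\rho$.
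\end{example}

\section{Layered Designs for Any Number of Moduli}\label{sec:design}
By Corollary~\ref{cor:transfer}, it remains to choose a balanced vector that makes all the values $S_{\alpha^*}(\sigma)$ large. The following pigeonhole bounds set the target. Counting bounds of this kind are standard; compare~\cite{XHYX}.

\begin{proposition}[Upper Bounds]\label{prop:upper}
\leavevmode
\begin{enumerate}
\item[(i)] Every pairwise coprime tuple has $N_\sigma/\Pi\le3\lceil\sigma/2\rceil^{-(L-1)}$ for $2\le\sigma\le\Gamma_1$.
\item[(ii)] Any $L$ real moduli not exceeding $m_{\max}$ have range at most $m_{\max}\lceil m_{\max}/(2\tau)\rceil^{L-1}$ at tolerance $\tau$.
\end{enumerate}
\end{proposition}

\begin{IEEEproof}
(i) Put $q=\lceil\sigma/2\rceil$ and $\alpha=\alpha(\Gamma)$. The case $q=1$ is trivial. Otherwise, two distinct vectors $d,d'\in\{0,\dots,q-1\}^{L-1}\times\{0\}$ satisfy $\|\alpha\cdot(d-d')\|\le q^{-(L-1)}$. The vector $d-d'+(q-1)\mathbf 1$ is nonconstant and lies in $\{0,\dots,\sigma-1\}^L$. Lemma~\ref{lem:vec}(i) gives $N_\sigma/\Pi\le q^{-(L-1)}+2\sigma/\Pi$, and $\Pi\ge\sigma^L$.

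(ii) Put $M=\lceil m_{\max}/(2\tau)\rceil$, and cut each $[0,m_i)$ with $i\ge2$ into $M$ equal half-open intervals. Two of the inputs $jm_1$, $0\le j\le M^{L-1}$, have all these remainders in the same intervals. They can produce the same observation, but their first folding integers differ.
\end{IEEEproof}

\subsection{A Golden-Ratio-Type Design}
Let $\xi>1$ solve $\xi^L=\xi+1$. For $L=2$ this is the golden ratio, which underlies the construction in~\cite{YGLH}.

\begin{theorem}[Constant-Factor Optimality at Any Depth]\label{thm:fib}
For all $L$, $R$ and $\rho>1$ there is a feasible, equally spaced tuple with $\Gamma_1\ge R$, $E\le(8L^2R)^{2L^2}$ and
\[
N_\sigma/\Pi\ge\tfrac12(4L\sigma)^{-(L-1)},\qquad 2\le\sigma\le R .
\]
\end{theorem}

\begin{IEEEproof}
Take $\alpha_i^*=\xi^i$ for $i<L$, and $\alpha_L^*=-\sum_{i<L}\xi^i$. We use Perron's norm argument~\cite{Perron}. The polynomial $z^L-z-1$ is irreducible over $\mathbb Q$~\cite{Selmer}. All its roots have modulus at most $\xi$, and $\xi^{L-1}=1+1/\xi<2$.

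For $d\in\mathcal D_\sigma$, choose $d_0\in\Z$ so that $\omega=d_0+\sum_{i<L}d_i\xi^i$ has $|\omega|=\|\alpha^*\cdot d\|$. Then $\omega$ is a nonzero algebraic integer. Its images under the other $L-1$ embeddings have modulus at most $\frac12+4(L-1)(\sigma-1)\le4L\sigma$. Its norm is a nonzero integer, so $|\omega|\ge(4L\sigma)^{-(L-1)}$. Now apply Corollary~\ref{cor:transfer} with $\varepsilon=\frac12(4LR)^{-(L-1)}$.
\end{IEEEproof}

By Theorem~\ref{thm:fib} and Proposition~\ref{prop:upper}(i), the values $\sigma=2(50L)^j\le R$ have distinct ranges. For fixed $L$, at least $K$ distinct robust layers are thus available at excess $e^{O(K)}$, as for two moduli.

\subsection{A Design with the Optimal Exponent in Every Layer}
Theorem~\ref{thm:fib} misses the upper bound by about $(8L)^{L-1}$. To close this gap, we start from a pair of linear forms suited to one layer.

\begin{lemma}[Positional Form with a Sum Check]\label{lem:block}
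Let $q\ge2$ be an integer and $d\in\Z^k\setminus\{0\}$. If $\sum_l d_l=0$ and $\sum_l d_lq^{-l}=0$, then $\osc(d)\ge2q$.
\end{lemma}

\begin{IEEEproof}
Put $a_0=0$ and $a_l=qa_{l-1}+d_l$. Then $a_k=0$ and $(1-q)\sum_la_l=\sum_ld_l=0$. The integers $a_l$ are not all zero, so they take both signs. Let $l<k$ be the last index at which they attain their maximum $a\ge1$. Then $d_{l+1}\le a-1-qa\le-q$. Applying this to $-d$ gives an entry of $d$ that is at least $q$.
\end{IEEEproof}

\begin{example}[Two Robust Layers]
Let $R=2q\ge4$ and $Q=4RL$. Take the balanced vector with $\alpha_i^*=Q^{-1}+q^{-i}Q^{-2}$ for $i<L$. If $d\in\mathcal D_R$ has nonzero sum, then $\|\alpha^*\cdot d\|\ge3/(4Q)$; this covers all of $\mathcal D_2$. If its sum is zero, Lemma~\ref{lem:block} gives $\|\alpha^*\cdot d\|\ge q^{-(L-1)}Q^{-2}$. Thus layers $2$ and $2q$ can both be optimal up to a factor polynomial in $RL$.
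\end{example}

Further layers are harder, because each asks for its own base $q$ on the same $L$ channels. Dividing the channels among the bases does not work, since an error pattern may avoid any one part. Imposing all the forms one after another multiplies their costs.

We instead arrange the channels in blocks on a planar grid, and \emph{add} the forms of the different bases after shifting them to the vertices of a convex polygon. For each base, an extreme block of any error pattern then appears alone in one of the sums, read in that base. This follows the idea of Gargano, K\"orner and Vaccaro~\cite{GKV} that the first and the last difference between two words can serve different purposes. It is also the familiar fact that vertices of Newton polygons do not cancel in a product. Finally, interleaving the digits of the coefficients merges all the sums into one linear form.

\begin{theorem}[Simultaneously Optimal Layers]\label{thm:main}
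Put $A=(4RL)^{L^{6/7}}$. For all $L$, $R$ and $\rho>1$ there is an explicit feasible, equally spaced tuple with $\Gamma_1\ge R$, $E\le(4RL)^{74L^2}$ and
\begin{equation}\label{eq:main}
N_\sigma/\Pi\ \ge\ \lceil\sigma/2\rceil^{-L}A^{-35},\qquad 2\le\sigma\le R .
\end{equation}
It also has $N_2/\Pi\ge1/(8RL)$. Consequently, if $L\to\infty$ and $\ln R=o(L^{1/7})$, then
\[
\frac1L\ln\frac{\Pi}{N_\sigma}=\ln\lceil\sigma/2\rceil+o(1)
\]
uniformly in $\rho$ and $2\le\sigma\le R$. No pairwise coprime system has a smaller exponent in any one of these layers.
\end{theorem}

The construction and the bounds are in Appendix~B. The last two assertions follow from~\eqref{eq:main} and Proposition~\ref{prop:upper}(i), since $\ln A=o(L)$ in that regime.

\section{Layer-Wise Performance Analysis: Optimality, Decoding and Cost}\label{sec:analysis}
\subsection{Comparison with Designs for a Single Tolerance}
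The even layers also compete with moduli chosen for that tolerance alone.

\begin{corollary}\label{cor:compare}
Fix $L$ and $R$, and let $\rho$ be sufficiently large. For even $\sigma\le R$, let $\tau=m\sigma/4$ and $P=mN_\sigma$ be the tolerance and range of layer $\sigma$ in Theorem~\ref{thm:main}.
\begin{enumerate}
\item[(i)] Any $L$ real moduli not exceeding $m_{\max}$ have range at most $A^{36}P$ at tolerance $\tau$.
\item[(ii)] Any $L$ moduli $m'\Gamma_i'\le m_{\max}$, with $\Gamma_i'$ pairwise coprime and $m'/4\ge\tau$, have full CRT range at most $2^{-(L-1)}A^{36}P$.
\end{enumerate}
\end{corollary}

\begin{IEEEproof}
Let $q=\sigma/2$. Feasibility and~\eqref{eq:main} give $P\ge m_{\max}\rho\,q^{-L}A^{-35}$. Since the excess is bounded, $\Gamma_L^{L-1}\sim\rho$. The range in (i) is at most $m_{\max}\lceil\Gamma_L/q\rceil^{L-1}$ by Proposition~\ref{prop:upper}(ii). The range in (ii) is at most $m_{\max}(m_{\max}/m')^{L-1}\le m_{\max}(\Gamma_L/(2q))^{L-1}$. Both claims follow because $2q\le A$.
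\end{IEEEproof}

In the regime $\ln A=o(L)$, a designer who needs a larger tolerance therefore gains a factor $2^{L-o(L)}$ in range by using a robust layer instead of a larger common factor.

\subsection{Decoding}
As in the two-moduli decoders of~\cite{XXH}, the layer is given.

\begin{proposition}\label{prop:decode}
Use the moduli of Theorem~\ref{thm:main}, and let $2\le\sigma\le R$. If $|e_i|<m\sigma/4$ for all $i$ and $0\le x<m\Pi\lceil\sigma/2\rceil^{-L}A^{-35}$, then the folding integers can be computed with a number of arithmetic operations polynomial in $L$, $R$ and $\ln\Gamma_L$.
\end{proposition}

The decoder uses rounding, successive cancellation and the ordinary CRT. It is given in Appendix~C.

\subsection{The Additive Cost of Depth}
For two moduli, the excess in~\cite{YGLH} is proportional to the largest tolerance multiplier. For most $\rho$, the same order holds for every $L$ if a logarithmic loss in range is accepted.

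\begin{theorem}[Linear Cost]\label{thm:cost}
\leavevmode
\begin{enumerate}
\item[(i)] A feasible tuple with $\Gamma_1\ge R$ and $N_R>\Gamma_L$ has $E\ge R/(L-1)$.
\item[(ii)] For each $L$ and $0<\delta<1$ there is a constant $C$ with the following property. For every $R$ there are integers $0=a_1<\dots<a_L\le CR$ such that, for a set of integers $b\equiv1\pmod{L!}$ of relative lower density at least $1-\delta$, the $\Gamma_i=b+a_i$ are pairwise coprime and
\[
\frac{N_\sigma}{\Pi}\ge\frac{\delta}{48L^2\,\sigma^{L-1}\ln^2\sigma},\qquad2\le\sigma\le R .
\]
For each such $b$, the tuple is feasible with $E\le CR+L!$ whenever $b-L!<\rho^{1/(L-1)}\le b$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~D.

\section{Conclusion and Future Work}\label{sec:concl}
For any number of pairwise coprime moduli, layered design at a prescribed depth reduces to the choice of a balanced vector. Equally spaced moduli realize every such choice at bounded excess. The best exponent of layer $\sigma$ is $\ln\lceil\sigma/2\rceil$ per modulus, and one design attains it in all layers with $\ln\sigma=o(L^{1/7})$.

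Three questions remain. We do not know the true size of the loss $A^{35}$. We do not know whether excess $O(R)$ is possible for every $\rho$ and without the logarithm. Finally, Fibonacci pairs are optimal up to a constant for all $\sigma\le\Gamma_1$, whereas Theorem~\ref{thm:fib} reaches only a small power of $\Gamma_1$. Whether arbitrarily large pairwise coprime triples can match Fibonacci pairs in this sense is not settled here.

\section*{Appendix A: Proof of Theorem~\ref{thm:univ}}
Put $\nu=L-1$ and $G=g^2$, so that $W=\nu!\,G^\nu$. In this appendix the moduli are indexed as $\Gamma_i=b+iG$ with $0\le i\le\nu$. We will construct an integer $y\equiv1\pmod{\nu!\,g}$ and let $b_0$ be its inverse modulo $W$. The inverse exists because every prime factor of $W$ divides $g$.

\textbf{1) Coprimality.} Each $\Gamma_i\equiv1\pmod g$. A common prime factor of $\Gamma_i$ and $\Gamma_j$ with $i\ne j$ would divide $(j-i)G$, hence $g$. This is impossible.

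\textbf{2) A formula for the CRT vector.} With $c_i=(-1)^i\binom\nu i$, the products in Lemma~\ref{lem:vec}(ii) are $D_i=W/c_i$. Put $u_i=\sum_{k=0}^\nu(-iG)^ky^{k+1}$, where $0^0=1$. Since $W$ divides $G^{\nu+1}$,
\[
u_i\Gamma_i\equiv(1+iGy)\sum_{k=0}^\nu(-iGy)^k\equiv1\pmod W .
\]
Lemma~\ref{lem:vec}(ii) therefore gives
\begin{equation}\label{eq:expand}
\alpha(\Gamma)\equiv\sum_{k=0}^\nu\theta_kv_k+\Bigl(\frac{c_i}{W\Gamma_i}\Bigr)_{i}\pmod{\Z^L},
\qquad
\theta_k=\frac{y^{k+1}}{\nu!\,G^{\nu-k}},\quad v_k=\bigl(-c_i(-i)^k\bigr)_i\in\Z^L .
\end{equation}
By the finite-difference identities, $v_k\cdot\mathbf 1=0$ for $k<\nu$ and $v_\nu\cdot\mathbf 1=-\nu!$. By the Vandermonde determinant, $v_0,\dots,v_{\nu-1}$ are independent, so they form a basis of the sum-zero hyperplane. The vector $\alpha^*-v_\nu/\nu!$ has an integer sum. Hence there are real numbers $\theta_k^*$ with
\[
\alpha^*\equiv\frac{v_\nu}{\nu!}+\sum_{k<\nu}\theta^*_kv_k\pmod{\Z^L}.
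\]
Since $y\equiv1\pmod{\nu!}$, we automatically have $\theta_\nu\equiv1/\nu!\pmod1$.

\textbf{3) One digit for each coordinate.} Put $y_0=1$. For $j=1,\dots,\nu$, with $k=\nu-j$, let
\begin{equation}\label{eq:rec}
z_j=\text{an integer nearest to }\ \frac g{k+1}\Bigl\{\theta_k^*-\frac{y_{j-1}^{k+1}}{\nu!\,g^{2j}}\Bigr\},
\qquad y_j=y_{j-1}+\nu!\,z_jg^{2j-1}.
\end{equation}
Take $y=y_\nu$. Later steps do not change $y_j$ modulo $\nu!\,g^{2j}$. As $y_{j-1}\equiv1\pmod g$ and $4j-2\ge2j$, the binomial theorem gives
\[
y^{k+1}\equiv y_j^{k+1}\equiv y_{j-1}^{k+1}+(k+1)\,\nu!\,z_jg^{2j-1}\pmod{\nu!\,g^{2j}} .
\]
Dividing by $\nu!\,g^{2j}$ and using~\eqref{eq:rec}, we get $\|\theta_k-\theta_k^*\|\le(k+1)/(2g)\le\nu/(2g)$.

\textbf{4) The error.} For $k<\nu$, the absolute values of the entries of $v_k$ sum to at most $2^\nu\nu^{\nu-1}$. By~\eqref{eq:expand} and $W\ge2g$,
\[
\dist(\alpha(\Gamma),\alpha^*)\le\nu\cdot\frac\nu{2g}\cdot2^\nu\nu^{\nu-1}+\frac{2^\nu}W\le\frac{2^\nu\nu^{\nu+1}}g\le\frac{(2L)^L}g .
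\]
This completes the proof. \hfill$\blacksquare$

\section*{Appendix B: Proof of Theorem~\ref{thm:main}}
Put
\[
Q=4RL,\qquad J=\lfloor L^{1/7}\rfloor,\qquad B=Q^J,\qquad q_j=\max\{2,\lfloor R^{j/J}\rfloor\}\quad(1\le j\le J).
\]
Every $d\in\mathcal D_R$ has $d_L=0$ and $\sum_i|d_i|\le Q/4$. We build a linear form in $d_1,\dots,d_{L-1}$.

\textbf{1) Blocks and shifted sums.} Let $V=\{1,\dots,J^2\}\times\{1,\dots,J^3\}$ and $k=\lfloor(L-1)/J^5\rfloor$. Divide the $L-1$ coordinates into blocks $d_v=(d_{v,1},\dots,d_{v,k})$, one for each $v\in V$, and fewer than $J^5$ leftover coordinates. Set $d_v=0$ for $v\notin V$. Define
\[
\psi_j(d_v)=\sum_{l=1}^kd_{v,l}\,q_j^{-l},\qquad w_j=(j,j^2),\qquad
C_u(d)=\sum_{j=1}^J\psi_j(d_{u-w_j}).
\]
Here $u$ runs over $U=\bigcup_j(V+w_j)$, and $|U|\le(J^2+J)(J^3+J^2)=(1+1/J)^2J^5$.

Let $\phi_j(s,t)=t-2js$. Since $\phi_j(w_i)-\phi_j(w_j)=(i-j)^2$, we have for all $v\in V$ and $j$
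\begin{equation}\label{eq:tri}
C_{v+w_j}(d)=\psi_j(d_v)+\bigl(\text{terms from blocks $v'$ with }\phi_j(v')<\phi_j(v)\bigr).
\end{equation}

\textbf{2) Digit forms.} Each coordinate occurs in $C_u$ at most once, so all coefficients of $C_u$ lie in $[0,1)$. Let $C_{u,h}$ be the integer form obtained by replacing each coefficient with its $h$th digit in base $B$. For $d\in\mathcal D_R$ and $H\ge1$,
\begin{equation}\label{eq:digits}
|C_{u,h}(d)|\le QB/4,\qquad\Bigl|C_u(d)-\sum_{h\le H}C_{u,h}(d)B^{-h}\Bigr|\le\frac Q4B^{-H}.
\end{equation}
Let $H_j$ be the least integer with $B^{H_j}\ge Qq_j^k$. For $H=H_j$, the error in~\eqref{eq:digits} is at most $q_j^{-k}/4$. Also,
\begin{equation}\label{eq:H}
H_j\le\frac{k\ln q_j}{J\ln Q}+2 .
\end{equation}

\textbf{3) Interleaving.} List integer forms $F_1,F_2,\dots$, with radices $M_1,M_2,\dots$, in the following order.
\begin{itemize}
\item First come the total sum $F_1=\sum_{i<L}d_i$, the sum of each block, and each leftover coordinate. These are at most $2J^5$ forms, each with radix $Q$.
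\item Then, for $h=1,\dots,H_J$ in turn, come all the forms $C_{u,h}$ with $u\in U$, each with radix $QB$.
\end{itemize}
Define $\alpha_1^*,\dots,\alpha^*_{L-1}$ by
\begin{equation}\label{eq:alpha}
\sum_{i<L}\alpha_i^*d_i=\sum_t\frac{F_t(d)}{M_1\cdots M_t},
\end{equation}
and put $\alpha_L^*=-\sum_{i<L}\alpha_i^*$. For $d\in\mathcal D_R$ we have $|F_t(d)|\le M_t/4$. As $M_t\ge4$, it follows that
\begin{equation}\label{eq:tail}
\Bigl|\sum_{t'>t}\frac{F_{t'}(d)}{M_{t+1}\cdots M_{t'}}\Bigr|\le\frac13\qquad(t\ge0).
\end{equation}
Thus $|\alpha^*\cdot d|\le1/3$. If $F_t$ is the first form that does not vanish at $d$, then
\begin{equation}\label{eq:lead}
\|\alpha^*\cdot d\|\ge\frac2{3M_1\cdots M_t}.
\end{equation}
Let $T_j$ be the product of the radices up to and including the last form with $h=H_j$.

\textbf{4) Each base protects its layer.} We claim that $S_{\alpha^*}(\sigma)\ge2/(3T_j)$ whenever $2\le\sigma\le\min\{R,2q_j\}$.

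Let $d\in\mathcal D_\sigma$. If a form in the first group is nonzero at $d$, then~\eqref{eq:lead} suffices. Otherwise every block has sum zero, and some block is nonzero. Among the nonzero blocks, choose $d_v$ with $\phi_j(v)$ least. By~\eqref{eq:tri}, $C_{v+w_j}(d)=\psi_j(d_v)$. Since $\osc(d_v)<2q_j$, Lemma~\ref{lem:block} shows that this is a nonzero integer multiple of $q_j^{-k}$. By~\eqref{eq:digits}, $C_{v+w_j,h}(d)\ne0$ for some $h\le H_j$. The claim follows from~\eqref{eq:lead}.

\textbf{5) The size of $T_j$.} Use~\eqref{eq:H} and $kJ^5\le L$ to obtain
\begin{align*}
\ln T_j&\le2J^5\ln Q+|U|\,H_j(J+1)\ln Q\\
&\le(1+1/J)^3L\ln q_j+\bigl(2J^5+2(1+1/J)^3J^6\bigr)\ln Q\\
&\le(1+7/J)L\ln q_j+18J^6\ln Q .
\end{align*}
Let $3\le\sigma\le R$ and $q=\lceil\sigma/2\rceil$. Take the least $j$ with $R^{j/J}\ge q$. Then $q\le q_j\le\min\{qR^{1/J},R\}$. Since $L/J\le2L^{6/7}$ and $J^6\le L^{6/7}$,
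\begin{equation}\label{eq:T}
\ln T_j\le L\ln q+\frac{8L}J\ln R+18J^6\ln Q,
\qquad\text{so}\qquad T_j\le q^LA^{34}.
\end{equation}

\textbf{6) Passing to moduli.} Apply Corollary~\ref{cor:transfer} with $\varepsilon=R^{-L}A^{-35}$. For $\sigma\ge3$, Steps 4 and 5 and $A\ge16$ give
\[
N_\sigma/\Pi\ge\tfrac23q^{-L}A^{-34}-\varepsilon\ge q^{-L}A^{-35}.
\]
For $d\in\mathcal D_2$, the nonzero entries have one sign, so $F_1(d)\ne0$. Hence $N_2/\Pi\ge2/(3Q)-\varepsilon\ge1/(2Q)$, which also gives~\eqref{eq:main} for $\sigma=2$. Finally $2(2L)^LR/\varepsilon\le Q^{37L}$, so $E\le Q^{74L^2}$. \hfill$\blacksquare$

\section*{Appendix C: Proof of Proposition~\ref{prop:decode}}
Take $m=1$ and $q=\lceil\sigma/2\rceil$, and keep the notation of Appendix~B.

\textbf{1) Rounding.} Let $\theta=\{x-q/2\}$ and $z_i=\lfloor\tilde r_i-\theta\rfloor$. Put $d_i'=\lfloor q/2+e_i\rfloor\in\{0,\dots,q-1\}$ and $d=d'-d_L'\mathbf 1$. Then
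\[
z_i=X-n_i\Gamma_i+d_i,\qquad\text{where } X=\lfloor x-q/2\rfloor+d_L'\ \text{ and }\ |X-x|\le R .
\]
The decoder knows neither $\theta$ nor $d_L'$. However, at most $L+1$ vectors $z$ arise as $\theta$ ranges over $[0,1)$, and $d'_L$ has $q$ possible values. The decoder tries all combinations. We follow the correct one. If $q=1$, then $d=0$ and Steps 2 and 3 are skipped. Otherwise take $j$ as in~\eqref{eq:T}.

\textbf{2) Reading the forms.} We have $\alpha(\Gamma)\cdot z\equiv X/\Pi+\alpha(\Gamma)\cdot d\pmod1$. By~\eqref{eq:transfer} and~\eqref{eq:T}, this differs from $\alpha^*\cdot d$ modulo $1$ by at most
\[
x/\Pi+\varepsilon\le2q^{-L}A^{-35}\le1/(8T_j).
\]
Take its representative in $(-\frac12,\frac12)$. Repeatedly multiply by the next radix and remove the nearest integer. By~\eqref{eq:alpha}, \eqref{eq:tail} and $\frac13+\frac18<\frac12$, the integers removed are exactly the values $F_t(d)$, up to the last form with $h=H_j$. They give the leftover coordinates and, by~\eqref{eq:digits}, every $C_u(d)$ to within $q_j^{-k}/4$.

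\textbf{3) Successive cancellation.} Process the blocks in increasing order of $\phi_j$. By~\eqref{eq:tri}, subtracting the known blocks and rounding to a multiple of $q_j^{-k}$ gives $\psi_j(d_v)$ exactly. The entries of $d_v+d_L'\mathbf 1$ lie in $\{0,\dots,q_j-1\}$. They are therefore the base-$q_j$ digits of $\psi_j(d_v+d'_L\mathbf 1)$.

\textbf{4) Verification.} Since $|X|<\Pi/2$, the ordinary CRT applied to $z-d$ gives $X$, and hence the $n_i$. For each trial, test whether some input in the stated range has the resulting folding vector and explains the observation with errors below $\sigma/4$. This asks whether $O(L)$ intervals intersect. The true vector passes, and by Proposition~\ref{prop:range} and~\eqref{eq:main} no other vector does. \hfill$\blacksquare$

\section*{Appendix D: Proof of Theorem~\ref{thm:cost}}
\subsection*{Part (i): The Lower Bound}
If $\Gamma_L-\Gamma_1<R$, then all remainders of $X=\Gamma_L$ are below $R$, so $N_R\le\Gamma_L$. Hence $\Gamma_1\le\Gamma_L-R$. The inequality of arithmetic and geometric means gives
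\[
\rho^{1/(L-1)}\le\frac1{L-1}\sum_{i<L}\Gamma_i\le\Gamma_L-\frac R{L-1}.
\]

\subsection*{Part (ii): Prime Differences and a Random Shift}
We use the following case of the theorem on linear equations in primes~\cite{GT1,GT2,GTZ}. Take $t$ nonconstant affine forms $\Z^L\to\Z$ whose linear parts are pairwise nonproportional. Suppose that for each prime there is a point at which it divides none of the forms. Let $\mathcal B$ be a closed box with nonempty interior on which all the linear parts are positive. Then, for all large $Y$, at least $cY^L/(\ln Y)^t$ integer points of $Y\mathcal B$ make all the forms prime, where $c>0$ depends only on the forms and on $\mathcal B$.

\textbf{1) The offsets.} Apply this to
\[
p_{ij}=1+\frac{L!}{j-i}(x_j-x_i)\quad(1\le i<j\le L),\qquad \mathcal B=\prod_{j=1}^L[2j,2j+1].
\]
All the forms equal $1$ at the origin, so the local condition holds. Only $O(Y^{L-1})$ points of $Y\mathcal B$ give two equal values. Take $Y=C_1R$, where $C_1\ge6L^2/\delta$ is sufficiently large in terms of $L$. We obtain a point at which the $p_{ij}$ are distinct primes exceeding $Y$. Put
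\[
a_i=L!\,\bigl(i-1+L!\,(x_i-x_1)\bigr),\qquad\text{so that}\qquad a_j-a_i=L!\,(j-i)\,p_{ij}.
\]
Then $a_L\le CR$, with $C$ depending only on $L$ and $\delta$.

For $b\equiv1\pmod{L!}$, the $\Gamma_i=b+a_i$ are pairwise coprime exactly when $p_{ij}\nmid b+a_i$ for all $i<j$. Call such $b$ admissible. The others have relative density at most $L^2/Y$.

\textbf{2) Distribution of the CRT vector.} In Lemma~\ref{lem:vec}(ii), put $\beta_i=-u_i/D_i\bmod1$. The vector $\beta$ is periodic in $b$, and $\dist(\alpha(\Gamma),\beta)\to0$ as $b\to\infty$. It is balanced, because $\sum_i1/(D_i\Gamma_i)=1/\Pi$ by partial fractions.

Choose $b$ uniformly among the admissible residues of a full period, and decompose $\mathbb Q/\Z$ into its prime-power components. The prime $p=p_{ij}$ divides $D_i$ and $D_j$ exactly once, and divides no other $D_l$. The $p$-component of $\beta_i$ is $-u/p$, where $u$ is the inverse of $(b+a_i)D_i/p$ modulo $p$. It is thus uniform on the nonzero multiples of $1/p$. By balance, the $p$-component of $\beta_j$ is its negative. By the CRT, the components at the different $p_{ij}$ are independent of each other and of those at the primes up to $L$.

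Let $d\in\mathcal D_R$, and let $M$ be the product of the $p_{ij}$ with $d_i\ne d_j$. There are at least $L-1$ such pairs, so $M\ge Y^{L-1}$. For each of them, $0<|d_i-d_j|<p_{ij}$. Given the components at the primes up to $L$, the value $\beta\cdot d$ is therefore a constant plus $u/M$, with $u$ a uniform unit modulo $M$. As $Y\ge L^2$, there are at least $M/2$ units. Hence, for every $\eta>0$,
\[
\mathbb P\bigl(\|\beta\cdot d\|<\eta\bigr)\le\frac{2\eta M+1}{M/2}\le4\eta+2Y^{-(L-1)} .
\]

\textbf{3) A union bound.} Put $\eta_\sigma=\delta/(24L^2\sigma^{L-1}\ln^2\sigma)$. At most $L^2\sigma^{L-2}$ vectors with $d_L=0$ have $\osc(d)=\sigma-1$. Also $\sum_{\sigma\ge2}1/(\sigma\ln^2\sigma)<3$. So the probability that $\|\beta\cdot d\|<\eta_{\osc(d)+1}$ for some $d\in\mathcal D_R$ is at most
\[
\sum_{\sigma=2}^RL^2\sigma^{L-2}\bigl(4\eta_\sigma+2Y^{-(L-1)}\bigr)\le\frac\delta2+\frac{2L^2R}Y .
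\]
Including the inadmissible residues, the excluded density is at most $\delta/2+3L^2R/Y\le\delta$. Since $\eta_\sigma$ decreases, every remaining $b$ has $S_\beta(\sigma)\ge\eta_\sigma$ for $2\le\sigma\le R$. For all sufficiently large such $b$, Lemma~\ref{lem:vec}(i) gives $N_\sigma/\Pi\ge\eta_\sigma/2$. The claims about feasibility and excess are immediate. \hfill$\blacksquare$

\begin{thebibliography}{99}
\bibitem{YGLH} W. Yan, L. Gan, H. Liu, and S. Hu, ``Moduli selection in robust Chinese remainder theorem: Closed-form solutions and layered design,'' arXiv:2511.22757, 2025.

\bibitem{WX} W. Wang and X.-G. Xia, ``A closed-form robust Chinese remainder theorem and its performance analysis,'' \emph{IEEE Trans. Signal Process.}, vol.~58, 2010.

\bibitem{XXH} L. Xiao, X.-G. Xia, and H. Huo, ``Towards robustness in residue number systems,'' \emph{IEEE Trans. Signal Process.}, vol.~65, 2017; arXiv:1602.03115.

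\bibitem{XHYX} H. Xiao, Y. Huang, Y. Ye, and G. Xiao, ``Robustness in Chinese remainder theorem for multiple numbers and remainder coding,'' \emph{IEEE Trans. Signal Process.}, vol.~66, 2018; arXiv:1708.04089.

\bibitem{GX} G. Guo and X.-G. Xia, ``Exact dynamic range--robustness tradeoff for Chinese remainder theorem under non-uniformly bounded remainder errors,'' arXiv:2609.22615, 2026.

\bibitem{SVC} N. J. A. Sloane, V. A. Vaishampayan, and S. I. R. Costa, ``A note on projecting the cubic lattice,'' \emph{Discrete Comput. Geom.}, vol.~46, 2011; arXiv:1004.3072.

\bibitem{Perron} O. Perron, ``\"Uber diophantische Approximationen,'' \emph{Math. Ann.}, vol.~83, 1921.

\bibitem{Selmer} E. S. Selmer, ``On the irreducibility of certain trinomials,'' \emph{Math. Scand.}, vol.~4, 1956.

\bibitem{GKV} L. Gargano, J. K\"orner, and U. Vaccaro, ``Capacities: From information theory to extremal set theory,'' \emph{J. Combin. Theory Ser. A}, vol.~68, 1994.

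\bibitem{GT1} B. Green and T. Tao, ``Linear equations in primes,'' \emph{Ann. of Math.}, vol.~171, 2010.

\bibitem{GT2} B. Green and T. Tao, ``The M\"obius function is strongly orthogonal to nilsequences,'' \emph{Ann. of Math.}, vol.~175, 2012.

\bibitem{GTZ} B. Green, T. Tao, and T. Ziegler, ``An inverse theorem for the Gowers $U^{s+1}[N]$-norm,'' \emph{Ann. of Math.}, vol.~176, 2012.
\end{thebibliography}
\end{document}
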